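\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\ESS}{\mathsf{ESS}}
\newcommand{\hb}{|\tilde h|_\infty}
\newcommand{\bs}{\boldsymbol}

\title{A short proof of asymptotic normality and long-term stability for the AdaSmooth algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
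AdaSmooth is an online particle smoother for additive functionals in which backward sampling is performed only occasionally. Mastrototaro, Olsson and Alenl\"ov proved that it is consistent and asymptotically normal, and that its asymptotic variance grows at most linearly in time if backward sampling is regular. We give a short, self-contained proof of these theorems under the same assumptions. Once the importance weight is taken into account, the forward ancestor of a particle and its backward draws are independent and identically distributed. One step of the algorithm is therefore described by a single map on the joint law of state and smoothing statistic. This map is linear on functions that are affine in the statistic, which gives a martingale, and continuous on polynomials, which gives the central limit theorem. The asymptotic variance is one sum of squares, and we bound it with explicit constants at every time horizon.
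\end{abstract}

\section{INTRODUCTION}

\subsection{Background}

Let $(\X_n,\mathcal X_n,\mu_n)$, $n\in\mathbb N=\{0,1,\dots\}$, be $\sigma$-finite measure spaces. Nonnegative measurable functions $\chi$ on $\X_0$ and $\ell_n$ on $\X_n\times\X_{n+1}$ define the path laws
\[
\phi_{0:n}(dx_{0:n})=\frac1{Z_n}\,\chi(x_0)\prod_{m=0}^{n-1}\ell_m(x_m,x_{m+1})\;\mu_0(dx_0)\cdots\mu_n(dx_n),
\]
whose normalizing constants $Z_n$ are assumed positive and finite. If $\ell_n$ is a transition density times an observation likelihood, then $\phi_{0:n}$ is the posterior law of the hidden states of a state-space model. The goal of online additive smoothing is to compute, recursively in $n$, the expectation $\phi_{0:n}h_n$ of
\[
h_n(x_{0:n})=h_0(x_0)+\sum_{m=0}^{n-1}\tilde h_m(x_m,x_{m+1}).
\]
Score functions and the sufficient statistics of the EM algorithm have this form \citep{CMR}. We write $h_n\in\mathsf H_n$ if all the terms are bounded and measurable.

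The AdaSmooth algorithm of \citet{MOA} attaches a running estimate of $h_n$ to each particle of an auxiliary particle filter \citep{PS}. Usually a particle inherits this statistic from its ancestor. At chosen times it averages the inherited value with that of a second parent, drawn by backward sampling. This paper concerns the proof that the resulting estimator is consistent, asymptotically normal and stable.

\subsection{Previous work}

The study of particle filters through martingales of unnormalized measures, and of their stability through Doeblin's condition, is classical; see \citet{DM}. \citet{DDS} and \citet{DGMO} proved central limit theorems for smoothers that use the full particle backward kernel. The first of these papers uses a martingale whose test functions are random, since they contain the earlier particle backward kernels.

\citet{OW} introduced the PaRIS algorithm, which replaces that kernel by a few draws from it, and \citet{GLO} extended the analysis to the present class of models. Their method is an induction on the central limit theorem itself, supported by a separate limit theorem for the squared statistics.

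\citet{MOA} adapted this method to AdaSmooth. Theirs is the only proof of its central limit theorem that we know. The forward and backward indices are treated as different objects there, so each of the two inductions requires four separate second-moment limits. The variance recursion is then solved, giving six terms, and these are estimated with a forgetting lemma from \citet{GLO}.

Two later papers are close to our point of view. \citet{DC} use the fact that, in the bootstrap filter, the ancestor of a particle is distributed like a backward draw. They obtain concentration and stability bounds for a large class of smoothers; these concern the error for finite sample size and not its limit law. \citet{CMO} study the PaRIS particles together with their statistics as one Markov chain, in order to reduce bias.

\subsection{Our contribution}

We reprove Theorems 3.1--3.3 of \citet{MOA} in three steps.
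\begin{enumerate}
\item In an auxiliary filter the weight of a particle depends on its forward ancestor. After multiplication by this weight, however, all its parents are independent with the same law. This gives a formula for the whole weighted law of a new particle and its statistic, in terms of one map $\Phi_m$ (Lemma~\ref{lem:step}).
\item On functions affine in the statistic, $\Phi_m$ is linear. The unnormalized error is thus a martingale with deterministic test functions. On polynomials in the statistic, $\Phi_m$ is continuous (Lemma~\ref{lem:lln}). This gives the limit of every conditional variance at once, with no cross moments to compute and no variance recursion to solve.
\item The limiting statistic is an average of independent copies of the previous one, each shifted by an increment. Its conditional mean and variance satisfy one-line recursions, from which stability follows (Proposition~\ref{prop:stab}).
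\end{enumerate}

Several ingredients are borrowed. The martingale and the Doeblin argument follow \citet{DM} and \citet{DDS}. Step~1 is a weighted form of the observation used by \citet{DC}, and its first-moment consequence is in \citet{MOA}. Passing to the limit in a backward kernel pointwise and then integrating is done in \citet{DGMO} and \citet{OW}. Grouping the steps between selection times into blocks, and comparing an adaptive schedule with its limit, appear in \citet{DDJ} and \citet{MOA}. What is new is the organization of the whole proof around $\Phi_m$. Apart from basic probability theory, the only result used without proof is Hoeffding's inequality.

Section~\ref{sec:algo} defines the algorithm, Section~\ref{sec:results} states the results and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{THE ADAPTIVE SMOOTHER}\label{sec:algo}

Fix an initial probability density $\nu$, proposal transition densities $p_n$, and positive adjustment functions $\vartheta_n$ on $\X_n$. Assume that $\nu>0$ wherever $\chi>0$ and that $p_n>0$ wherever $\ell_n>0$. With $0/0=0$, define the weight functions
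\[
w_{-1}=\frac{\chi}{\nu},\qquad
w_n\langle\rho\rangle(x,y)=\frac{\ell_n(x,y)}{\vartheta_n(x)^{\rho}\,p_n(x,y)},\quad \rho\in\{0,1\}.
\]
A schedule consists of selection indicators $\rho_n\in\{0,1\}$ and numbers of backward draws $\eps_n\in\mathbb N$, with $\eps_n=0$ whenever $\rho_n=0$. AdaSmooth proper has $\eps_n\le1$, but larger values cause no extra work.

Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\nu$, and set $\omega_0^i=w_{-1}(\xi_0^i)$ and $\tau_0^i=h_0(\xi_0^i)$. To pass from time $n$ to time $n+1$, do the following independently for $i=1,\dots,N$.
\begin{enumerate}
\item If $\rho_n=1$, draw $J^{i,0}=j$ with probability proportional to $\omega_n^j\vartheta_n(\xi_n^j)$. Otherwise set $J^{i,0}=i$.
\item Draw $\xi_{n+1}^i$ from $p_n(\xi_n^{J^{i,0}},\cdot)$ and set
$\omega_{n+1}^i=(\omega_n^i)^{1-\rho_n}\,w_n\langle\rho_n\rangle(\xi_n^{J^{i,0}},\xi_{n+1}^i)$.
\item Draw $J^{i,1},\dots,J^{i,\eps_n}$ independently, each equal to $j$ with probability proportional to $\omega_n^j\ell_n(\xi_n^j,\xi_{n+1}^i)$.
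\item Set
\[
\tau_{n+1}^i=\frac1{1+\eps_n}\sum_{k=0}^{\eps_n}\Big(\tau_n^{J^{i,k}}+\tilde h_n(\xi_n^{J^{i,k}},\xi_{n+1}^i)\Big).
\]
\end{enumerate}
The estimator of $\phi_{0:n}h_n$ is
\[
\hat h_n^N=\frac{\sum_{i=1}^N\omega_n^i\tau_n^i}{\sum_{i=1}^N\omega_n^i}.
\]
If all the weights of a draw vanish, the index is chosen uniformly and the new particle has weight zero. In step~3 it then has weight zero already. The statistics of particles of weight zero never affect the estimator.

\section{THEORETICAL RESULTS}\label{sec:results}

\subsection{Deterministic selection and backward-sampling schedules}

\begin{assumption}\label{as:det}
The schedule $(\rho_n,\eps_n)_{n\in\mathbb N}$ is deterministic and does not depend on $N$.
\end{assumption}

\begin{assumption}\label{as:bdd}
Each of the functions $w_{-1}$, $w_n\langle0\rangle$, $w_n\langle1\rangle$ and $\vartheta_n$ is bounded.
\end{assumption}

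The densities $\ell_n$ themselves may be unbounded and may vanish.

\begin{theorem}[strong consistency]\label{thm:as}
Under Assumptions~\ref{as:det} and~\ref{as:bdd}, for every $n$ and $h_n\in\mathsf H_n$ there are $c,c'>0$ such that
\[
\Prob\big(|\hat h_n^N-\phi_{0:n}h_n|\ge s\big)\le c\,e^{-c'Ns^2}\qquad(N\ge1,\ s>0).
\]
In particular, $\hat h_n^N\to\phi_{0:n}h_n$ almost surely as $N\to\infty$.
\end{theorem}

\begin{theorem}[asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{as:det} and~\ref{as:bdd}, for every $n$ and $h_n\in\mathsf H_n$,
\[
\sqrt N\,\big(\hat h_n^N-\phi_{0:n}h_n\big)\ \Longrightarrow\ \mathcal N\big(0,\sigma_n^2(h_n)\big)\qquad(N\to\infty).
\]
The variance $\sigma_n^2(h_n)$ is given by \eqref{eq:var}, applied to the block model of Appendix~\ref{app:blocks}.
\end{theorem}

For stability we need regular selection and strong mixing.

\begin{assumption}\label{as:gap}
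There is an integer $d\ge1$ such that, for every $n$, at least one of $\rho_{n+1},\dots,\rho_{n+d}$ equals~$1$.
\end{assumption}

\begin{assumption}\label{as:mix}
The $\mu_n$ are probability measures. There are constants in $(0,\infty)$ such that, for all $n$ and $\rho$,
\[
\underline\ell\le\ell_n\le\bar\ell,\qquad w_{-1}\le\bar w,\qquad w_n\langle\rho\rangle\le\bar w,\qquad\vartheta_n\le\bar\vartheta.
\]
\end{assumption}

The normalization of $\mu_n$ is the convention adopted in Appendix~B of \citet{MOA}; see also Remark~\ref{rem:mass}. Let $n_0<n_1<\cdots$ be the times at which $\rho_n=1$, and let $r_n=\sum_{m<n}\rho_m$. The effect of backward sampling is measured by
\begin{equation}\label{eq:a}
a_m=\sum_{k=0}^{m-1}\prod_{j=k}^{m-1}\frac1{1+\eps_{n_j}},
\qquad\text{that is,}\qquad a_0=0,\quad a_{m+1}=\frac{1+a_m}{1+\eps_{n_m}}.
\end{equation}

\begin{theorem}[variance bound]\label{thm:bound}
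Let Assumptions~\ref{as:det}, \ref{as:gap} and~\ref{as:mix} hold. Suppose that $\|h_0+\tilde h_0\|_\infty\le\hb$ and $\|\tilde h_n\|_\infty\le\hb$ for all $n$, and put $C=16\,(\bar\ell/\underline\ell)^{3d}(\bar w/\underline\ell)^d$. Then for every $n$,
\begin{equation}\label{eq:finite}
\sigma_n^2(h_n)\le C\,d^2\,\hb^2\left(\frac{4\bar w}{Z_0}+\bar\vartheta\sum_{m=1}^{r_n}(4+a_m)\right).
\end{equation}
Consequently,
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\frac{\sigma_n^2(h_n)}{n}\le d^2\,\hb^2\,\bar\vartheta\left(4C+C\limsup_{n\to\infty}\frac1{r_n}\sum_{m=1}^{r_n}a_m\right).
\end{equation}
\end{theorem}

Inequality \eqref{eq:limsup} is Theorem~3.3 of \citet{MOA}, with $C_1=4C$ and $C_2=C$. We write an upper limit on the right, so that the limit need not exist. The next bound, their Proposition~3.4, shows that regular backward sampling gives $\sigma_n^2(h_n)=O(n)$.

\begin{proposition}\label{prop:delta}
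Suppose that among any $\Delta$ consecutive selection steps at least one includes backward sampling. Then $r^{-1}\sum_{m=1}^ra_m\le(3\Delta-1)/2$ for all $r\ge1$. The bound is attained as $r\to\infty$ if one backward draw is made at every $\Delta$th selection step and none at the others.
\end{proposition}

\subsection{Adaptive selection and backward-sampling schedules}

Let $\ESS_n=(\sum_i\omega_n^i)^2/\sum_i(\omega_n^i)^2$ be the effective sample size, and fix $\alpha\in(0,1)$.

\begin{assumption}\label{as:adapt}
For each $n$, the pair $(\rho_n,\eps_n)$ is a fixed function of the indicators of the events $\{\ESS_m<\alpha N\}$, $m\le n$.
\end{assumption}

This includes the rules analyzed in Section~3.2 of \citet{MOA}. There, selection is triggered by a small effective sample size or by a long wait, and backward sampling is determined by the selection history.

For a deterministic schedule, $\ESS_m/N$ converges in probability to a constant $e_m$ that depends only on the schedule before time $m$ (Appendix~\ref{app:rest}). We may therefore define a deterministic \emph{limit schedule} recursively, by applying the rule of Assumption~\ref{as:adapt} to the indicators of $e_m<\alpha$. As in the original paper, ties are excluded.

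\begin{corollary}\label{cor:adapt}
Let Assumptions~\ref{as:bdd} and~\ref{as:adapt} hold, and suppose that $e_m\ne\alpha$ for all $m<n$ along the limit schedule. Then the conclusion of Theorem~\ref{thm:clt} holds, with the variance of the limit schedule.
\end{corollary}

\section{CONCLUSIONS}\label{sec:concl}

The dependence between the forward and backward indices of AdaSmooth disappears under the importance weight. After this observation, the limit theory needs only a martingale, one law of large numbers and Doeblin's condition. The numbers $a_m$ in the variance bound also have a direct meaning: up to a constant, they bound the variance of a particle's limiting statistic given its position. The rule of \citet{MOA} that triggers backward sampling by counting distinct ancestors is outside the scope of their theorems, and it is not covered here either.

\appendix
\begin{center}\textbf{APPENDIX}\end{center}

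\section{Introduction to the Appendix}

Appendix~\ref{app:sys} treats selection at every step and contains the substance of the proof. Appendix~\ref{app:blocks} reduces deterministic schedules to this case, and Appendix~\ref{app:rest} proves the two remaining statements.

We write $\eta F$ or $\eta(F)$ for the integral of $F$ under $\eta$, $\|F\|$ for the supremum norm, and $\osc(F)=\sup F-\inf F$. Let $L_m(x,dy)=\ell_m(x,y)\mu_{m+1}(dy)$, and let $\phi_m$ be the last marginal of $\phi_{0:m}$. Thus $Z_m\phi_mL_m=Z_{m+1}\phi_{m+1}$.

We use the inequality of \citet{H} in the following form. An average of $N$ independent variables, each bounded by $b$ in absolute value, differs from its mean by $s$ or more with probability at most $2e^{-Ns^2/(2b^2)}$.

\section{Analysis in the case of systematic resampling}\label{app:sys}

In this section $\rho_m=1$ for all $m$, and $w_m=w_m\langle1\rangle$. We fix a horizon $n$ and $h_n\in\mathsf H_n$, and assume that $w_{-1}$, $w_m$ and $\vartheta_m$ are bounded. Then $L_m1\le\|w_m\|\|\vartheta_m\|$.

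The pairs $(\xi_m^i,\tau_m^i)$ lie in $\mathsf E_m=\X_m\times[-b_m,b_m]$, where $b_m=\|h_0\|+\sum_{k<m}\|\tilde h_k\|$. We call a function \emph{polynomial} if it is a polynomial in the statistic whose coefficients are bounded measurable functions of the states. We call it \emph{affine} if the degree is at most one. Such functions are bounded.

\subsection{One step of the algorithm}

Multiplying all the weights at a given time by a common positive factor changes neither the draws nor the estimator. We use this freedom to redefine them recursively:
\begin{equation}\label{eq:weights}
\gamma_m^N=\frac1N\sum_{i=1}^N\omega_m^i\,\delta_{(\xi_m^i,\tau_m^i)},\qquad
\omega_{m+1}^i=\gamma_m^N(\vartheta_m)\;w_m(\xi_m^{J^{i,0}},\xi_{m+1}^i).
\end{equation}
The factor $\gamma_m^N(\vartheta_m)$ is zero only if all the weights have already vanished. By induction, the new weights are bounded by constants that do not depend on $N$. Let $\F_m$ be generated by all draws up to time $m$, and let $\F_{-1}$ be trivial.

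For a finite measure $\eta$ on $\mathsf E_m$ and $y\in\X_{m+1}$, put
\[
\lambda_\eta(y)=\int\ell_m(x,y)\,\eta(dx,dt),\qquad
\Lambda_\eta(y;dx,dt)=\frac{\ell_m(x,y)\,\eta(dx,dt)}{\lambda_\eta(y)}.
\]
The function $\lambda_\eta$ is $\mu_{m+1}$-integrable, and $\Lambda_\eta(y)$ is a probability measure whenever $0<\lambda_\eta(y)<\infty$. For such $y$, let $(X^k,T^k)$, $0\le k\le\eps_m$, be independent with law $\Lambda_\eta(y)$. For a bounded measurable $G$ on $\X_m\times\mathsf E_{m+1}$, set
\begin{equation}\label{eq:Psi}
\Psi_\eta^G(y)=\E\,G\bigg(X^0,\,y,\,\frac1{1+\eps_m}\sum_{k=0}^{\eps_m}\big(T^k+\tilde h_m(X^k,y)\big)\bigg).
\end{equation}
For other $y$ set $\Psi_\eta^G(y)=0$. Define the measure $\Phi_m(\eta)$ by
\[
\Phi_m(\eta)G=\int\lambda_\eta(y)\,\Psi_\eta^G(y)\,\mu_{m+1}(dy).
\]
A function on $\mathsf E_{m+1}$ is regarded as a function $G$ that ignores its first argument.

The limit of $\gamma_m^N$ will be the deterministic measure $\gamma_m$ on $\mathsf E_m$ defined by
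\[
\gamma_0F=\int F(x,h_0(x))\,\chi(x)\,\mu_0(dx),\qquad\gamma_{m+1}F=\Phi_m(\gamma_m)F.
\]

\begin{lemma}\label{lem:step}
\textup{(i)} Given $\F_m$, the vectors $(\omega_{m+1}^i,\xi_m^{J^{i,0}},\xi_{m+1}^i,\tau_{m+1}^i)$, $1\le i\le N$, are i.i.d., and for bounded measurable $G$,
\[
\E\big[\omega_{m+1}^i\,G(\xi_m^{J^{i,0}},\xi_{m+1}^i,\tau_{m+1}^i)\mid\F_m\big]=\Phi_m(\gamma_m^N)G.
\]
\textup{(ii)} If $F$ is affine on $\mathsf E_{m+1}$, then $\Phi_m(\eta)F=\eta(Q_mF)$, where $Q_mF$ is the affine function
\[
Q_mF(x,t)=\int L_m(x,dy)\,F\big(y,t+\tilde h_m(x,y)\big).
\]
\end{lemma}

\begin{proof}
The vectors are i.i.d.\ by construction. If $\gamma_m^N=0$, both sides in (i) vanish. Otherwise, multiply the conditional probability of $\{J^{i,0}=j,\ \xi_{m+1}^i\in dy\}$ by the new weight:
\[
\frac{\omega_m^j\vartheta_m(\xi_m^j)}{N\gamma_m^N(\vartheta_m)}\,p_m(\xi_m^j,y)\,\mu_{m+1}(dy)\cdot\gamma_m^N(\vartheta_m)\,w_m(\xi_m^j,y)
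=\frac{\omega_m^j\,\ell_m(\xi_m^j,y)}{N}\,\mu_{m+1}(dy).
\]
Under this measure, $y$ has density $\lambda_{\gamma_m^N}$, and given $y$ the forward parent $(\xi_m^j,\tau_m^j)$ has law $\Lambda_{\gamma_m^N}(y)$. The backward parents are drawn independently from that same law. This proves (i).

If $F$ is affine, the average in \eqref{eq:Psi} can be taken outside $F$, and its terms have the same expectation. Hence $\lambda_\eta(y)\Psi_\eta^F(y)=\int\ell_m(x,y)F(y,t+\tilde h_m(x,y))\,\eta(dx,dt)$ for almost every $y$. Integrating over $y$ gives (ii).
\end{proof}

\subsection{Exponential concentration}

Let $F$ be affine on $\mathsf E_n$, and define $F_n=F$ and $F_m=Q_mF_{m+1}$. By Lemma~\ref{lem:step}(ii), for every $m\le n$,
\begin{equation}\label{eq:mean}
\gamma_mF_m=\gamma_0F_0=Z_n\int F\big(x_n,h_n(x_{0:n})\big)\,\phi_{0:n}(dx_{0:n}).
\end{equation}
By both parts of the lemma, $(\gamma_m^NF_m)_{m\le n}$ is a martingale with this mean. Thus
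\begin{equation}\label{eq:mart}
\gamma_n^NF-\gamma_nF=\sum_{m=0}^nM_m,\qquad
M_m=\frac1N\sum_{i=1}^N\big(U_m^i-\E[U_m^i\mid\F_{m-1}]\big),
\end{equation}
where the variables $U_m^i=\omega_m^iF_m(\xi_m^i,\tau_m^i)$ are i.i.d.\ given $\F_{m-1}$ and bounded uniformly in $N$.

Take in particular $F(x,t)=f(x)$. Since the horizon is arbitrary, we obtain
\begin{equation}\label{eq:unbiased}
\E\,\gamma_m^Nf=\gamma_mf=Z_m\phi_mf
\end{equation}
for all bounded measurable $f$ on $\X_m$. By monotone convergence this also holds for all measurable $f\ge0$.

\begin{proposition}\label{prop:conc}
There are $c,c'>0$ such that $\Prob(|\hat h_n^N-\phi_{0:n}h_n|\ge s)\le ce^{-c'Ns^2}$ for all $N\ge1$ and $s>0$.
\end{proposition}

\begin{proof}
Apply Hoeffding's inequality conditionally to each of the $n+1$ terms in \eqref{eq:mart}. For each affine $F$ this gives a constant $c_F>0$ such that
\[
\Prob(|\gamma_n^NF-\gamma_nF|\ge s)\le2(n+1)e^{-c_FNs^2}.
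\]
Take $F(x,t)=t-\phi_{0:n}h_n$. Then $\gamma_nF=0$ by \eqref{eq:mean}, and
\begin{equation}\label{eq:ratio}
\hat h_n^N-\phi_{0:n}h_n=\gamma_n^NF/\gamma_n^N1\qquad\text{when }\gamma_n^N1>0.
\end{equation}
An error of size at least $s$ therefore requires $|\gamma_n^NF|\ge sZ_n/2$ or $|\gamma_n^N1-Z_n|\ge Z_n/2$. The error never exceeds $2b_n$, so we may assume $s\le2b_n$. Both events then have probability at most $2(n+1)e^{-c'Ns^2}$, for a suitable $c'>0$.
\end{proof}

\subsection{Asymptotic normality}

\begin{lemma}\label{lem:lln}
For all polynomials $F$ on $\mathsf E_m$ and $G$ on $\X_m\times\mathsf E_{m+1}$, as $N\to\infty$,
\[
\textup{(a)}\quad\gamma_m^NF\to\gamma_mF,\qquad\qquad
\textup{(b)}\quad\Phi_m(\gamma_m^N)G\to\Phi_m(\gamma_m)G
\]
in $L^1(\Prob)$.
\end{lemma}

\begin{proof}
At time $0$, (a) is the law of large numbers. Next, (b) at time $m$ implies (a) at time $m+1$. Indeed, by Lemma~\ref{lem:step}(i), $\gamma_{m+1}^NF-\Phi_m(\gamma_m^N)F$ is a centered average of $N$ bounded, conditionally independent variables, so its second moment is $O(1/N)$.

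It remains to deduce (b) from (a) at time $m$. Write $\lambda^N,\Lambda^N,\Psi^N$ for the objects associated with $\eta=\gamma_m^N$ and $G$, and $\lambda,\Lambda,\Psi$ for those associated with $\eta=\gamma_m$ and $G$. Fix $y$ with $\lambda(y)<\infty$ and put $f=\ell_m(\cdot,y)$. For a polynomial $F$ and $K>0$, \eqref{eq:unbiased} gives
\[
\E\big|(\gamma_m^N-\gamma_m)(fF)\big|\le\E\big|(\gamma_m^N-\gamma_m)((f\wedge K)F)\big|+2\|F\|\,\gamma_m\big((f-K)_+\big).
\]
Let $N\to\infty$ and then $K\to\infty$. By (a), the left side tends to zero. Hence $\lambda^N(y)\to\lambda(y)$ in $L^1(\Prob)$. If $\lambda(y)>0$, it also follows that $\Lambda^N(y)F\to\Lambda(y)F$ in probability for every polynomial $F$.

Expand the powers of the sum in \eqref{eq:Psi} and use the independence of the parents. This expresses $\Psi_\eta^G(y)$ as a finite sum of products of integrals $\Lambda_\eta(y)F$, with polynomials $F$ that do not depend on $\eta$. So $\Psi^N(y)\to\Psi(y)$ in probability if $\lambda(y)>0$. As $|\Psi^N|$ and $|\Psi|$ are at most $\|G\|$,
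\[
\E\big|\lambda^N(y)\Psi^N(y)-\lambda(y)\Psi(y)\big|
\le\|G\|\,\E|\lambda^N(y)-\lambda(y)|+\lambda(y)\,\E|\Psi^N(y)-\Psi(y)|\longrightarrow0.
\]
By \eqref{eq:unbiased} the left side is at most $2\|G\|\lambda(y)$, which is $\mu_{m+1}$-integrable. Fubini's theorem and dominated convergence give (b).
\end{proof}

From now on $F_n(x,t)=t-\phi_{0:n}h_n$ and $F_m=Q_mF_{m+1}$. By \eqref{eq:mean}, $\gamma_mF_m=0$ for all $m\le n$.

\begin{proposition}\label{prop:clt}
As $N\to\infty$, $\sqrt N(\hat h_n^N-\phi_{0:n}h_n)\Rightarrow\mathcal N(0,\sigma_n^2)$, where
\begin{equation}\label{eq:var}
\sigma_n^2=\frac1{Z_n^2}\sum_{m=0}^nV_m,\qquad
V_0=\gamma_0(w_{-1}F_0^2),\qquad
V_{m+1}=\gamma_m(\vartheta_m)\;\Phi_m(\gamma_m)(w_mF_{m+1}^2).
\end{equation}
\end{proposition}

\begin{proof}
Let $V_m^N$ be the variance of $U_m^1$ given $\F_{m-1}$. Then $V_0^N=V_0$. In $(U_{m+1}^1)^2$, write one of the two weights in the form \eqref{eq:weights} and apply Lemma~\ref{lem:step}. This gives
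\[
V_{m+1}^N=\gamma_m^N(\vartheta_m)\;\Phi_m(\gamma_m^N)(w_mF_{m+1}^2)-(\gamma_m^NF_m)^2.
\]
By Lemma~\ref{lem:lln}, this tends to $V_{m+1}$ in probability.

The $U_m^i$ are bounded and conditionally i.i.d. For real $z$, Taylor's formula therefore gives
\[
\E\big[e^{\mathrm iz\sqrt NM_m}\mid\F_{m-1}\big]=\Big(1-\frac{z^2V_m^N}{2N}+O(N^{-3/2})\Big)^N\longrightarrow e^{-z^2V_m/2},
\]
with a deterministic constant in the remainder. The convergence holds in probability, and hence in $L^1(\Prob)$ by boundedness. Conditioning successively on $\F_{n-1},\dots,\F_{-1}$ in \eqref{eq:mart}, we get
\[
\E\,e^{\mathrm iz\sqrt N\gamma_n^NF_n}\longrightarrow e^{-z^2(V_0+\dots+V_n)/2}.
\]
Since $\gamma_n^N1\to Z_n>0$ in probability, \eqref{eq:ratio} and Slutsky's lemma finish the proof.
\end{proof}

\subsection{Time-linear variance bound}

We first describe $\gamma_m$. Let $B_m(y,dx)$ be the probability measure proportional to $\phi_m(dx)\ell_m(x,y)$, or $\phi_m$ if this cannot be normalized. Define Markov kernels $K_m$ as follows. First, $K_0(x,\cdot)=\delta_{h_0(x)}$. Then $K_{m+1}(y,\cdot)$ is the law of the average of $1+\eps_m$ independent copies of
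\[
T+\tilde h_m(X,y),\qquad\text{where } X\sim B_m(y,\cdot)\text{ and, given $X$, }T\sim K_m(X,\cdot).
\]
We claim that
\[
\gamma_m(dx,dt)=Z_m\,\phi_m(dx)\,K_m(x,dt).
\]
This is clear for $m=0$. If it holds at time $m$, then $\Lambda_{\gamma_m}(y;dx,dt)=B_m(y,dx)K_m(x,dt)$ and $\lambda_{\gamma_m}\mu_{m+1}=Z_{m+1}\phi_{m+1}$, so it holds at time $m+1$.

Let $\bar t_m(x)$ and $v_m(x)$ be the mean and variance of $K_m(x,\cdot)$. Then $\bar t_0=h_0$, $v_0=0$, and
\begin{align}
\bar t_{m+1}(y)&=\int B_m(y,dx)\,\big(\bar t_m(x)+\tilde h_m(x,y)\big),\label{eq:t}\\
v_{m+1}(y)&=\frac1{1+\eps_m}\int B_m(y,dx)\,\big(v_m(x)+g_m(x,y)^2\big),\label{eq:v}
\end{align}
where $g_m(x,y)=\bar t_m(x)+\tilde h_m(x,y)-\bar t_{m+1}(y)$. Finally, let $\beta_m=L_m\cdots L_{n-1}1$, with $\beta_n=1$. This is the coefficient of $t$ in $F_m(x,t)$, and $Z_n=Z_m\phi_m\beta_m$.

\begin{proposition}\label{prop:stab}
Suppose that there are constants $\kappa\ge1$, $A$ and $H$ such that $\osc(h_0)\le H$ and, for all $m<n$,
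\[
0<\sup\ell_m\le\kappa\inf\ell_m<\infty,\qquad
\|\vartheta_m\|\|w_m\|\le A\inf L_m1,\qquad
\osc(\tilde h_m)\le H.
\]
Then, with $a_m$ as in \eqref{eq:a} for $n_j=j$,
\[
\sigma_n^2\le\kappa^3H^2\bigg(\frac{4\|w_{-1}\|}{Z_0}+A\sum_{m=1}^n(4+a_m)\bigg).
\]
\end{proposition}

\begin{proof}
The first condition gives $0<\sup\beta_m\le\kappa\inf\beta_m$. We can therefore write $F_m(x,t)=\beta_m(x)(t+u_m(x))$. Here $u_n$ is constant, and the definition of $Q_m$ gives
\begin{equation}\label{eq:u}
u_m(x)=\int R_m(x,dy)\,\big(\tilde h_m(x,y)+u_{m+1}(y)\big),\qquad
R_m(x,dy)=\frac{L_m(x,dy)\beta_{m+1}(y)}{\beta_m(x)}.
\end{equation}

If a Markov kernel $P$ dominates $\pi/\kappa$ for some probability measure $\pi$, then subtracting $\pi/\kappa$ shows that $\osc(Pf)\le(1-1/\kappa)\osc(f)$. This applies to $B_m$ with $\pi=\phi_m$, and to $R_m$ with $\pi$ proportional to $\beta_{m+1}\mu_{m+1}$. So each step of \eqref{eq:t} or \eqref{eq:u} multiplies the oscillation by at most $1-1/\kappa$ and adds at most $H$. By induction,
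\[
\osc(\bar t_m)\le\kappa H,\qquad\osc(u_m)\le\kappa H.
\]
The identity $\gamma_mF_m=0$ says that $\bar t_m+u_m$ has integral zero under the positive measure $\beta_m\phi_m$. Hence $|\bar t_m+u_m|\le2\kappa H$.

For fixed $y$, the function $g_m(\cdot,y)$ is centered under $B_m(y,\cdot)$ and has oscillation at most $(\kappa+1)H\le2\kappa H$. Its second moment is thus at most $\kappa^2H^2$. Comparing \eqref{eq:v} with \eqref{eq:a} yields $v_m\le\kappa^2H^2a_m$.

Since $\phi_m(\beta_m^2)\le\kappa(\phi_m\beta_m)^2=\kappa Z_n^2/Z_m^2$, these bounds give
\[
\gamma_m(F_m^2)=Z_m\,\phi_m\Big(\beta_m^2\big((\bar t_m+u_m)^2+v_m\big)\Big)\le\frac{Z_n^2}{Z_m}\,\kappa^3H^2(4+a_m).
\]
Finally, $V_0\le\|w_{-1}\|\gamma_0(F_0^2)$. Also, because $Z_{m+1}=Z_m\phi_mL_m1$,
\[
V_{m+1}\le Z_m\|\vartheta_m\|\|w_m\|\,\gamma_{m+1}(F_{m+1}^2)\le A\,Z_{m+1}\,\gamma_{m+1}(F_{m+1}^2).
\]
Summing over $m$ in \eqref{eq:var} proves the claim.
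\end{proof}

\begin{remark}
The proofs do not need a more explicit variance, but one is easy to obtain. Put $\theta_m=(1+\eps_m)^{-1}$ and $D_m(x)=F_m(x,\bar t_m(x))$. Take $\eta=\gamma_m$ in \eqref{eq:Psi} and condition on $X^0=x$. The new statistic then has mean $\bar t_{m+1}(y)+\theta_mg_m(x,y)$ and variance $\theta_m^2v_m(x)+(1-\theta_m)v_{m+1}(y)$. Hence
\begin{multline*}
\frac{V_{m+1}}{Z_n^2}=\frac{\phi_m\vartheta_m}{(\phi_m\beta_m)^2}\iint\phi_m(dx)L_m(x,dy)\,w_m(x,y)
\Big[\big(D_{m+1}(y)+\theta_m\beta_{m+1}(y)g_m(x,y)\big)^2\\
+\beta_{m+1}(y)^2\big(\theta_m^2v_m(x)+(1-\theta_m)v_{m+1}(y)\big)\Big].
\end{multline*}
Expanding the square, iterating \eqref{eq:v} and regrouping gives the six-term formula of \citet{MOA}.
\end{remark}

\section{Proofs of Theorems~\ref{thm:as}--\ref{thm:bound}}\label{app:blocks}

\subsection{The block model}

Fix $n$ and a deterministic schedule, and let $r=r_n$. Put $m_{-1}=-1$, $m_k=n_k$ for $0\le k<r$, and $m_r=n$. The block model has states $\bs x_k=x_{m_{k-1}+1:m_k}$, $0\le k\le r$, and product reference measures. Its initial data are
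\[
\bs\chi=\chi\prod_{j<m_0}\ell_j,\qquad\bs\nu=\nu\prod_{j<m_0}p_j,\qquad\bs h_0=h_{m_0}.
\]
For $k<r$, with $j$ ranging over $m_k\le j<m_{k+1}$, set
\[
\bs\ell_k=\prod_j\ell_j,\qquad\bs p_k=\prod_jp_j,\qquad\tilde{\bs h}_k=\sum_j\tilde h_j,\qquad\bs\vartheta_k=\vartheta_{m_k},\qquad\bs\eps_k=\eps_{m_k}.
\]
At time $r$ the path law of this model is $\phi_{0:n}$ and its additive functional is $h_n$. Its weight functions are
\[
\bs w_{-1}=w_{-1}\prod_{j<m_0}w_j\langle0\rangle,\qquad
\bs w_k=w_{m_k}\langle1\rangle\prod_{m_k<j<m_{k+1}}w_j\langle0\rangle.
\]

Observed at times $m_0,\dots,m_r$, the original algorithm is the algorithm for the block model with selection at every step. Indeed, between selections each particle moves on its own, its weight is multiplied by the functions $w_j\langle0\rangle$, and its statistic is increased by the terms $\tilde h_j$. The factors $\ell_j$ and terms $\tilde h_j$ with $j>m_k$ do not involve the parent $\bs x_k$. The factors therefore cancel from the backward probabilities, and the terms pass unchanged through the average over parents. If such a factor vanishes, the particle has weight zero and its statistic is irrelevant. Thus $\hat h_n^N$ has the same law in the two descriptions.

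\subsection{Proofs of Theorems~\ref{thm:as} and~\ref{thm:clt}}

Under Assumption~\ref{as:bdd}, the functions $\bs w_k$ and $\bs\vartheta_k$ are bounded. Apply Propositions~\ref{prop:conc} and~\ref{prop:clt} to the block model with horizon $r$. Almost sure convergence follows from the exponential bound by the Borel--Cantelli lemma.\qed

\subsection{Proof of Theorem~\ref{thm:bound}}

Assumption~\ref{as:gap} gives $m_0\le d$ and $q_k:=m_{k+1}-m_k\le d$. By Assumption~\ref{as:mix},
\[
\underline\ell^{\,q_k}\le\bs\ell_k\le\bar\ell^{\,q_k},\qquad\bs L_k1\ge\underline\ell^{\,q_k},\qquad\|\bs w_k\|\le\bar w^{\,q_k}.
\]
Moreover, $\bar w/\underline\ell\ge1$, because $\underline\ell\le L_j1=\int w_j\langle0\rangle\,p_j\,d\mu_{j+1}\le\bar w$. We also have $\|\tilde{\bs h}_k\|\le d\hb$ and $\|\bs h_0\|\le2d\hb$, where the factor $2$ covers the case $m_0=0$. So Proposition~\ref{prop:stab} applies to the block model with
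\[
\kappa=(\bar\ell/\underline\ell)^d,\qquad A=\bar\vartheta\,(\bar w/\underline\ell)^d,\qquad H=4d\hb.
\]
For the initial term,
\[
\frac{\|\bs w_{-1}\|}{\bs Z_0}\le\frac{\bar w^{\,m_0+1}}{Z_0\,\underline\ell^{\,m_0}}\le\frac{\bar w}{Z_0}\Big(\frac{\bar w}{\underline\ell}\Big)^d.
\]
This proves \eqref{eq:finite}. Dividing by $n$ and using $r_n\le n$ gives \eqref{eq:limsup}.\qed

\begin{remark}\label{rem:mass}
If we only assume $\mu_n(\X_n)\ge c>0$, the same proof works with $\bar w/(c\underline\ell)$ in place of $\bar w/\underline\ell$. Some normalization is necessary. For $0<c\le1$, let $\mu_n$ put mass $c/2$ on each point of $\{0,1\}$. Take $\ell_n=\vartheta_n=1$, $\rho_n=\eps_n=1$ and $\tilde h_n(x,y)=y$, and propose the state $1$ with probability $c/2$. Then $w_n\le1$ for every $c$, but the state $y=1$ alone contributes at least $1/(8c)$ to each $V_{m+1}/Z_n^2$.
\end{remark}

\section{Proofs of Proposition~\ref{prop:delta} and Corollary~\ref{cor:adapt}}\label{app:rest}

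\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Call $m$ a restart if $m=0$ or $\eps_{n_{m-1}}\ge1$. Consecutive restarts $m<m'$ are at most $\Delta$ apart. By \eqref{eq:a}, the sequence $(a_k)$ increases in unit steps on $m\le k<m'$, and $a_{m'}\le(a_m+\Delta)/2$. By induction, $a_m\le\Delta$ at every restart.

Thus $a_1,\dots,a_r$ splits into runs of length at most $\Delta$, each bounded termwise by $\Delta,\Delta+1,\dots$. The mean of each run is at most $\Delta+(\Delta-1)/2$. In the periodic case every complete run after the first has length $\Delta$, and the values at restarts follow $a\mapsto(a+\Delta)/2$. They tend to $\Delta$, so the bound is attained in the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Consider first a deterministic schedule and a time $m$. Pass to the block model ending at $m$, with horizon $r=r_m$ and the weights \eqref{eq:weights}. In the notation of Appendix~\ref{app:sys},
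\[
\frac{\ESS_m}{N}=\frac{(\gamma_r^N1)^2}{N^{-1}\sum_i(\omega_r^i)^2}.
\]
The numerator tends to a positive constant in probability. The denominator is an average of bounded, conditionally i.i.d.\ variables. Their conditional mean is $\gamma_0(w_{-1})$ if $r=0$, and $\gamma_{r-1}^N(\vartheta_{r-1})\Phi_{r-1}(\gamma_{r-1}^N)(w_{r-1})$ otherwise. By Lemma~\ref{lem:lln}, the denominator also tends to a constant in probability. That constant is positive, since the denominator is at least the numerator. This defines $e_m$.

Now couple the adaptive algorithm with the algorithm that uses the limit schedule, making the same draws for as long as their decisions agree. They can separate before time $n$ only if, in the second algorithm, the indicators of $\ESS_m<\alpha N$ and $e_m<\alpha$ differ for some $m<n$. Since $e_m\ne\alpha$, the probability of this tends to zero. The two estimators therefore coincide with probability tending to one, and Theorem~\ref{thm:clt} applies to the second.
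\end{proof}

\end{document}
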